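# The Limit of Bayes Estimators Need Not Be the MAP Path: Brownian Motion on Carnot Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a path whose prior is Brownian motion on a Carnot group, given a continuous negative log-likelihood that is bounded below. The loss is the 0-1 loss of radius $r$ for the uniform distance built from any homogeneous distance on the group. We determine the limits, as $r\to0$, of asymptotically Bayes estimators. They are the minimizers of an explicit action. This action can be strictly smaller than the Onsager–Machlup functional, whose minimizers are the maximum a posteriori (MAP) paths in the sense of weak modes. The two functionals agree in step at most two when the distance is invariant under reversal of the horizontal directions. On the Engel group, with a suitable box distance and one Gaussian observation, the MAP path is unique and the Bayes estimators converge. Yet for every nonzero observation their limit is not the MAP path.

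## 1 Introduction

This article concerns the relation between MAP and Bayes estimators when the unknown is the path of a diffusion. The MAP path minimizes an Onsager–Machlup functional, which is obtained by fixing a curve and shrinking a tube around it [11, 22, 24]. A Bayes estimator for 0-1 loss is obtained by fixing the radius and moving the curve until the tube is as probable as possible. Reading the MAP path as the centre of the most probable thin tube presumes that these two operations commute.

Bassett and Deride [2] observed that what this requires is hypo-convergence of the normalized ball probabilities, and that pointwise convergence is not enough. For upper semi-continuous densities on $\mathbb R^n$ they showed that the hypo-limit is the density. The only obstruction there is escape to infinity, which a level-set condition removes.

We show that on path space the hypo-limit can be a different function from the pointwise limit. The prior is Brownian motion on a Carnot group, the standard local model for hypoelliptic diffusions. The negative log-likelihood is continuous and bounded below. The ground state of the unit ball determines a quadratic form $Q$, possibly extended-valued, on the Lie algebra. The pointwise limit is governed by the *restriction* of $Q$ to the horizontal layer. Our main theorem says that the hypo-limit is governed by the *projection* of $Q$ onto that layer. It has three consequences.

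1. On every Carnot group and for every homogeneous distance, asymptotically Bayes estimators are precompact, and their limits are exactly the minimizers of the projected action plus the negative log-likelihood.
2. In step at most two, under a symmetry that the Carnot–Carathéodory distance always has, these limits are exactly the MAP paths.
3. In step three this can fail. In our example all level sets of both actions are compact, and the Bayes estimators converge to a path other than the unique MAP path.

The convergence of small-ball maximizers has been studied extensively for Gaussian priors [8, 16, 17], and Lambley [18] settled it on every separable Banach space. That result contains the commutative case of ours. Its proof rests on Anderson's inequality and the Cameron–Martin formula, which are not available for our tubes. Examples separating different notions of mode can be found in [1, 7, 15]. For Brownian motion on the Heisenberg group, Carfagnini and Gordina [5] obtained an Onsager–Machlup functional, with closeness of paths measured differently. Other degenerate diffusions are treated in [23, 25]. Dutra, Teixeira and Aguirre [10] applied hypo-convergence to MAP paths, with the time step as the small parameter.

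An Onsager–Machlup formula concerns a fixed centre. We include the one we need, since it defines the MAP path, but the main work is a sharp bound that is uniform over all continuous centres, however rough. We obtain it from a Lyapunov functional that follows the centre of mass of the surviving particles instead of the centre of the tube.

Section 2 defines the model and the estimators. Section 3 recalls hypo-convergence and introduces the two quadratic forms. Section 4 gives the counterexample, and Section 5 the convergence results. The tube estimates are proved in the appendix. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, and $c,C$ are positive constants that may change from line to line.

## 2 Bayesian Background

A *Carnot group* of step $n$ is a simply connected Lie group $G$ whose Lie algebra is $\mathfrak g=V_1\oplus\dots\oplus V_n$, with $[V_1,V_j]=V_{j+1}$ and $V_{n+1}=0$. The dilation $\delta_r$ is the automorphism that multiplies $V_j$ by $r^j$. We write $\bar\xi$ for the $V_1$-component of $\xi\in\mathfrak g$, and $\bar g$ for that of $\log g$. The map $g\mapsto\bar g$ is a homomorphism. Integrals over $G$ use Haar measure.

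Fix an inner product on $V_1$ and an orthonormal basis $X_1,\dots,X_m$, viewed as left-invariant vector fields. Put $\nabla f=(X_1f,\dots,X_mf)$. *Brownian motion* $W$ is the diffusion with generator $L=\frac12\sum X_i^2$, started at the identity $e$.

The *velocity* of an absolutely continuous curve $h$ is $h^{-1}\dot h\in\mathfrak g$. The curve is *horizontal* if its velocity lies in $V_1$, and the velocity is then $\dot{\bar h}$. The Carnot–Carathéodory distance $d_c$ is the length distance defined by horizontal curves. A *homogeneous distance* is a continuous left-invariant distance $d$ with $d(\delta_rg,\delta_rg')=r\,d(g,g')$. Every such distance is equivalent to $d_c$. We fix one.

The parameter space is $\Theta=C([0,1],G)$, with distance $\sup_td(\gamma_t,\gamma'_t)$ and open balls $B(\gamma,r)$. The prior $P$ is the law of $W$. For fixed data the posterior is
$$\Pi(d\gamma)\propto e^{-\Phi(\gamma)}P(d\gamma).$$

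**Assumption 2.1.** The negative log-likelihood $\Phi:\Theta\to\mathbb R$ is continuous and bounded below.

Under the 0-1 loss of radius $r$, the posterior expected loss of $\gamma$ is $1-\Pi(B(\gamma,r))$. We do not know whether its infimum is always attained. As in [16], we therefore call a family $(\gamma^r)$ *asymptotically Bayes* if
$$\frac{\Pi(B(\gamma^r,r))}{\sup_\gamma\Pi(B(\gamma,r))}\to1\qquad(r\to0).$$
Such families always exist, and they include every family of exact Bayes estimators.

There is no Lebesgue density on $\Theta$, so the MAP estimator is defined by comparing small balls. A *MAP path* is a weak mode in the sense of [1, 13]: a point $\gamma$ in the support of $\Pi$ such that
$$\limsup_{r\to0}\frac{\Pi(B(\gamma',r))}{\Pi(B(\gamma,r))}\le1\quad\text{for every }\gamma'\in\Theta.$$
A *strong mode* [8] is a path for which the constant family is asymptotically Bayes. Every strong mode is a MAP path.

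## 3 Convergence of Maximizers

### 3.1 General setting

Functions $F^r$ on a metric space *hypo-converge* to $F$ as $r\to0$ if, for each $\gamma$,
$$\limsup F^r(\gamma^r)\le F(\gamma)\ \text{ for every }\gamma^r\to\gamma,\qquad \liminf F^r(\gamma^r)\ge F(\gamma)\ \text{ for some }\gamma^r\to\gamma.$$
We use the following form of a standard fact; compare [20, Ch. 7].

**Proposition 3.1.** *Let $F^r,F$ be bounded and nonnegative, with $F\not\equiv0$, and let $F^r$ hypo-converge to $F$. Suppose that every sequence $\gamma^r$, $r\to0$, along which $F^r(\gamma^r)$ is bounded away from zero has a convergent subsequence. If $F^r(\gamma^r)/\sup F^r\to1$, then along every sequence $r\to0$ a subsequence of $\gamma^r$ converges to a maximizer of $F$. Every maximizer of $F$ is the limit of such a family.*

*Proof.* The second condition of hypo-convergence gives $\liminf\sup F^r\ge\sup F>0$. So the compactness hypothesis applies to $\gamma^r$. Along a subsequence with limit $\gamma$, the first condition gives $\limsup\sup F^r\le F(\gamma)$. Hence $\gamma$ maximizes $F$ and $\sup F^r\to\max F$. Applying the second condition at a maximizer gives the last claim. ∎

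### 3.2 The ground state and two quadratic forms

Let $D$ be the open unit ball of $d$ about $e$. It is bounded and connected. Put $\mathcal E(u,v)=\frac12\int\nabla u\cdot\nabla v$ and $\mathcal E(u)=\mathcal E(u,u)$. Let $H^1_0(D)$ be the closure of $C_c^\infty(D)$ for the norm $(\mathcal E(u)+\|u\|^2)^{1/2}$.

We use the following standard facts; see [6]. Brownian motion killed on leaving $D$ has the self-adjoint semigroup associated with this form. At each positive time its kernel is bounded, and it is smooth and strictly positive inside $D$. The spectrum is discrete. The lowest eigenvalue $\lambda$ is simple, with a bounded eigenfunction $\psi>0$, $\|\psi\|=1$. We extend $\psi$ by zero and set $\rho=\psi^2$. Let $\sigma>0$ be the gap between the first two eigenvalues.

For nonnegative $u\in H^1_0(D)$ of norm one, the gap gives
$$\mathcal E(u)\ge\lambda+\sigma(1-\langle u,\psi\rangle^2)\ge\lambda+\tfrac\sigma2\|u-\psi\|^2.\tag{1}$$
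If $\chi$ and $\nabla\chi$ are bounded, the product rule gives
$$\mathcal E(u,\chi^2u)=\mathcal E(\chi u)-\tfrac12\int|\nabla\chi|^2u^2.\tag{2}$$

For $\xi\in\mathfrak g$, let $\xi^Rf(g)=\frac d{dt}f(\exp(t\xi)g)|_{t=0}$ be the right-invariant field. For $f\in C^\infty(G)$ put
$$\Lambda_f(\xi)=\int\rho\,\xi^Rf,\qquad\mathcal D(f)=\int\rho\,|\nabla f|^2.$$
By (2), if $\int\rho f=0$ then
$$\sigma\|f\psi\|^2\le\mathcal E(f\psi)-\lambda\|f\psi\|^2=\tfrac12\mathcal D(f).\tag{3}$$
The two forms are
$$Q(\xi)=\sup_f\{2\Lambda_f(\xi)-\mathcal D(f)\}\quad(\xi\in\mathfrak g),\qquad q(v)=\inf\{Q(\xi):\bar\xi=v\}\quad(v\in V_1).$$
Taking $f(g)=\bar\xi\cdot\bar g$ shows that $|v|^2\le q(v)\le Q(v)$.

If $Q(\xi)<\infty$, the Riesz theorem gives $b\in L^2(\rho;\mathbb R^m)$ with
$$\Lambda_f(\xi)=\int\rho\,b\cdot\nabla f\ \text{ for all }f,\qquad\int\rho|b|^2=Q(\xi).\tag{4}$$
So $Q(\xi)$ is the Benamou–Brenier energy [3] needed to translate $\rho$ in the direction $\xi$ by horizontal motion. The passage from $Q$ to $q$ is the projection that appears in Pansu's description of asymptotic cones [19].

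We need a dual description of $q$. The map $f\mapsto\Lambda_f$ is onto $\mathfrak g^*$, because a compactly supported density is invariant under no nontrivial one-parameter group of translations. Hence $Q^*(\Lambda)=\inf\{\mathcal D(f):\Lambda_f=\Lambda\}$ is a finite nonnegative quadratic form, and $Q(\xi)=\sup_\Lambda\{2\Lambda(\xi)-Q^*(\Lambda)\}$.

It follows that $Q$ is a positive definite quadratic form on a subspace and is $+\infty$ off it. The same holds for $q$. On the domain of $q$, the infimum defining $q(v)$ is attained at a point depending linearly on $v$. Finite-dimensional duality gives
$$q(v)=\sup_{p\in V_1}\{2p\cdot v-q^*(p)\},\qquad q^*(p)=\inf\{\mathcal D(f):\Lambda_f(\xi)=p\cdot\bar\xi\ \text{ for all }\xi\in\mathfrak g\}.\tag{5}$$
Corollary 5.4 shows that $Q$ is finite in step at most two. We neither prove nor assume that it is finite in general.

Let $H$ be the set of horizontal paths that start at $e$ and have square-integrable velocity. For $\gamma\in H$ define
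$$I(\gamma)=\frac12\int_0^1Q(\dot{\bar\gamma}_t)\,dt,\qquad J(\gamma)=\frac12\int_0^1q(\dot{\bar\gamma}_t)\,dt,$$
and set $I=J=+\infty$ off $H$. Both integrands are convex, lower semi-continuous and at least $|\cdot|^2$. Hence both functionals have compact sublevel sets in $\Theta$.

## 4 Counterexample

The Engel group is $\mathbb R^4$ with the product
$$(x,y,z,w)(x',y',z',w')=\big(x+x',\ y+y',\ z+z'+xy',\ w+w'+xz'+\tfrac12x^2y'\big).$$
It has step three, and the coordinates have weights $1,1,2,3$. The horizontal fields are
$$X_1=\partial_x,\qquad X_2=\partial_y+x\partial_z+\tfrac12x^2\partial_w.$$
The field $X_4=\partial_w$ is central, and $X_2^R=\partial_y$. For $M\ge1$ put
$$\tilde z=z-\tfrac12xy,\qquad\tilde w=w-\tfrac12xz,\qquad|g|_M=\max\big\{|x|,\,|y|,\,|\tilde z/M|^{1/2},\,|\tilde w/M|^{1/3}\big\}.$$

Then $d(g,g')=|g^{-1}g'|_M$ is a homogeneous distance. Indeed, inversion changes the signs of $x,y,\tilde z,\tilde w$, and
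$$\tilde z(gg')=\tilde z+\tilde z'+\tfrac12(xy'-x'y),\qquad\tilde w(gg')=\tilde w+\tilde w'+\tfrac12(xz'-x'z-xx'y').$$
If $|g|_M=s$ and $|g'|_M=t$, these are at most $M(s+t)^2$ and $M(s+t)^3$ in absolute value.

We observe $Y=y(W_1)+Z$, where $Z$ is standard normal and independent of $W$. Thus $\Phi(\gamma)=\frac12(y(\gamma_1)-Y)^2$.

**Theorem 4.1.** *As $M\to\infty$, $q(X_2)\to1$, whereas $5/3<Q(X_2)<\infty$ for all large $M$. For each such $M$, the unique MAP path is*
$$t\mapsto\Big(0,\ \frac{tY}{1+Q(X_2)},\ 0,\ 0\Big),$$
*and every asymptotically Bayes family converges, as $r\to0$, to*
$$t\mapsto\Big(0,\ \frac{tY}{1+q(X_2)},\ 0,\ 0\Big).$$
*In particular, for any fixed large $M$ and every $Y\ne0$, these paths differ and the posterior has no strong mode.*

The MAP path has slope less than $3|Y|/8$ in absolute value, while the Bayes limit has slope close to $Y/2$.

The mechanism is as follows. In a tube of radius $r$ moving along the $y$-axis, $x$ fluctuates on the scale $r$. So $w=\frac12\int x^2dy$ drifts at a rate of order $r^2$, while the tube has thickness of order $r^3$ in $w$. A centre on the axis must pay to cancel this drift. A centre that depends on $r$ can follow the drift and still converge to the axis.

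*Proof.* Steps i–v compute the forms, and step vi applies Theorem 5.2. Constants are independent of $M$ unless stated otherwise.

**i. Fourier decomposition.** Let
$$S=(-1,1)^2,\qquad\psi_0=\cos\tfrac{\pi x}2\cos\tfrac{\pi y}2,\qquad\lambda_0=\pi^2/4,\qquad A(x)=(x,x^2/2).$$
For $u\in H^1_0(D)$, let $\hat u(k)\in L^2(S)$, $k\in\mathbb R^2$, be its unitary Fourier transform in $(z,w)$. Then $\mathcal E(u)-\lambda_0\|u\|^2=\int E_k(\hat u(k))\,dk$, where the form $E_k$ on $H^1_0(S)$ is
$$E_k(\psi_0\phi)=\frac12\int_S\psi_0^2\big(|\partial_x\phi|^2+|\partial_y\phi+i(k\cdot A)\phi|^2\big).$$

Let $\mu(k)$ be its lowest eigenvalue, a continuous function of $k$. It is positive for $k\ne0$, since $k\cdot A$ is then nonconstant in $x$. Second-order perturbation of a simple eigenvalue [14] gives $\mu(k)=\frac12\Gamma(k)+o(|k|^2)$, where
$$\Gamma(k)=\inf_{\chi\in C^\infty(\bar S)}\int_S\psi_0^2\big((\partial_x\chi)^2+(\partial_y\chi+k\cdot A)^2\big).$$
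The quadratic form $\Gamma$ is positive definite, because $(k\cdot A)\,dy$ is not closed for $k\neq0$.

For large $k$, extend by zero and take the Fourier transform in $y$ as well. The form $E_k+\lambda_0$ becomes $\frac12\int(|u'|^2+p^2|u|^2)\,dx$, with $p(x)=k_0+k\cdot A(x)$. Divide $(-1,1)$ into intervals of length $\ell\asymp|k|^{-1/3}$. The quadratic $p$ satisfies $|p'|+|p''|\ge c|k|$. Hence $|p|\ge c|k|\ell^2\ge c/\ell$ on at least half of each interval. The Poincaré inequality then gives $\mu(k)+\lambda_0\ge c|k|^{2/3}$.

Write $u^\perp$ for the part of $u$ orthogonal to $\psi_0$. We conclude that
$$E_k(u)\ge c\min(|k|^2,|k|^{2/3})\|u\|^2+c\|u^\perp\|^2.\tag{6}$$
For $|k|\ge1$ the second term is controlled by the first. For $|k|\le1$ it comes from $c\|u^\perp\|^2\le E_0(u)\le2E_k(u)+C|k|^2\|u\|^2$.

**ii. The spectral gap.** We claim that for large $M$,
$$0\le\lambda-\lambda_0\le CM^{-2},\qquad\sigma\ge cM^{-2}.\tag{7}$$
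Let $\Omega=\{\zeta\in\mathbb R^2:|\zeta_1|<1,\ |\zeta_2|+\frac12|\zeta_1|<1\}$. Let $\nu_1<\nu_2$ be the first two Dirichlet eigenvalues of the form $\frac12\int\Gamma(\partial\varphi)$ on this convex set.

For $\varphi\in C_c^\infty(\Omega)$ and large $M$, the function
$$\psi_0\Big(\varphi(\zeta)+M^{-1}\sum_j\chi_j(x,y)\,\partial_j\varphi(\zeta)\Big),\qquad\zeta=(z,w)/M,$$
lies in $H^1_0(D)$. Choosing $\chi_j$ nearly optimal for $\Gamma$ at the $j$th basis vector gives $\limsup M^2(\lambda-\lambda_0)\le\nu_1$.

Conversely, let $u_M\in H^1_0(D)$ be unit vectors with $M^2(\mathcal E(u_M)-\lambda_0)$ bounded. The rescaled functions $Mu_M(x,y,M\zeta)$ have uniformly bounded supports. By (6), their Fourier transforms are tight and their parts orthogonal to $\psi_0$ tend to zero. So a subsequence converges in $L^2$ to some $\psi_0\varphi$.

Fatou's lemma gives $\frac12\int\Gamma(\partial\varphi)\le\liminf M^2(\mathcal E(u_M)-\lambda_0)$ along this subsequence. The limit vanishes where $|\zeta_1|>1$ or $|\zeta_2-\frac12x\zeta_1|>1$. Since $\psi_0>0$, the function $\varphi$ vanishes outside $\bar\Omega$, and so $\varphi\in H^1_0(\Omega)$.

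Apply this to the span of the first two eigenfunctions of $D$. The min-max principle gives $\liminf M^2(\lambda+\sigma-\lambda_0)\ge\nu_2$. This proves (7).

**iii. High frequencies of $\psi$.** We use a translation argument in the spirit of [21]. Let $\psi^\eta$ be the translate of $\psi$ by $\eta\in\mathbb R^2$ in $(z,w)$, with $|\eta|\le1$. Both $\psi$ and $\psi^\eta$ lie in $H^1_0(\delta_{1+|\eta|}D)$.

On that space the form $\mathcal E(u)-\lambda(1+|\eta|)^{-2}\|u\|^2$ is nonnegative. It is at most $2\lambda|\eta|$ at each of the two functions, and hence at most $8\lambda|\eta|$ at their difference. By (6), there is a constant $K_0\geq1$ such that
$$\int_{|k|\ge K_0}|e^{ik\cdot\eta}-1|^2|k|^{2/3}\|\hat\psi(k)\|^2dk\le C|\eta|,$$
since the frequencies below $K_0$ contribute at least $-C|\eta|^2$.

Take $\eta$ of length $1/K$ along each axis. This gives $\int_{K\le|k|\le2K}\|\hat\psi\|^2\le CK^{-5/3}$ for $K\ge K_0$. Summing over dyadic shells,
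$$\int_{|k|\ge K}|k|^{4/3}\|\hat\psi(k)\|^2dk\le CK^{-1/3}.\tag{8}$$

**iv. Upper bound for $q(X_2)$.** Let $a=\frac12\int_Sx^2\psi_0^2$ and $\tilde A=(x,\frac12x^2-a)$, so that $\int_S\psi_0^2\tilde A=0$. For $\xi=X_2+aX_4$ we have
$$\xi^R=X_2-\mathcal V,\qquad\mathcal V=\tilde A\cdot(\partial_z,\partial_w).$$
Let $f$ be smooth with $\int\rho f=0$, and put $v=f\psi$. Then
$$\int\rho\,\mathcal Vf=2\int\langle\hat\psi,i(k\cdot\tilde A)\hat v\rangle\,dk.\tag{9}$$
To see this, mollify $\psi$ in $(z,w)$ and integrate by parts. One may pass to the limit because $\psi\in L^2(S;H^{1/2}(\mathbb R^2))$ by (8).

For $|k|\le K$, the vanishing mean of $\tilde A$ and (6) bound the integrand in (9) by
$$C|k|\big(\|\hat\psi^\perp\|\|\hat v\|+\|\hat\psi\|\|\hat v^\perp\|\big)\le C_KE_k(\hat\psi)^{1/2}E_k(\hat v)^{1/2}.$$
For $|k|>K$ it is at most $C|k|^{2/3}\|\hat\psi\|E_k(\hat v)^{1/2}$. By (3) and (7),
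$$\int E_k(\hat\psi)\,dk\le CM^{-2},\qquad\int E_k(\hat v)\,dk=\tfrac12\mathcal D(f)+(\lambda-\lambda_0)\|v\|^2\le C\mathcal D(f).$$
Together with (8) and $|\int\rho X_2f|\le\mathcal D(f)^{1/2}$, this gives
$$|\Lambda_f(\xi)|\le\big(1+C_KM^{-1}+CK^{-1/6}\big)\mathcal D(f)^{1/2}.$$
Let $M\to\infty$ and then $K\to\infty$. We obtain $1\le q(X_2)\le Q(\xi)\to1$.

For fixed $M$, (9) also holds with $a=0$. By (3), (6) and (8), its right side is at most $C_M\mathcal D(f)^{1/2}$ in absolute value. So $Q(X_2)<\infty$.

**v. Lower bound for $Q(X_2)$.** The function $f=y-6w$ has $X_2^Rf=1$ and $|\nabla f|^2=(1-3x^2)^2$. By (6) and (7), the $(x,y)$-marginal of $\rho$ tends to $\psi_0^2$ in $L^1$. Therefore
$$\mathcal D(f)\to\int_{-1}^1(1-3x^2)^2\cos^2\frac{\pi x}2\,dx=\frac45-\frac{24}{\pi^2}+\frac{216}{\pi^4}=0.5857\ldots$$
Hence $Q(X_2)\ge1/\mathcal D(f)>5/3$ for large $M$.

**vi. The estimators.** By Theorem 5.2 we must minimize $I+\Phi$ and $J+\Phi$. Each is a strictly convex function of $\bar\gamma$. By Jensen's inequality its unique minimizer has constant velocity. The automorphism $(x,y,z,w)\mapsto(-x,y,-z,w)$ preserves $L$, $D$ and $\Phi$, so this velocity is $\theta X_2$ for some $\theta$. Minimizing $Q(X_2)\theta^2+(\theta-Y)^2$, and the same expression with $q$, gives the two paths. A strong mode would have to equal both. ∎

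## 5 Convergence results

We return to an arbitrary Carnot group and homogeneous distance. The main theorem concerns the prior. Its proof is in the appendix.

**Theorem 5.1.** *Let $F^r(\gamma)=e^{\lambda/r^2}P(B(\gamma,r))$ and $\kappa_0=\psi(e)\int\psi$. There is a constant $\kappa\in[\kappa_0,\infty)$ such that, as $r\to0$:*

*(i) $F^r$ hypo-converges on $\Theta$ to $\kappa e^{-J}$;*

*(ii) every sequence $\gamma^r$ along which $F^r(\gamma^r)$ is bounded away from zero has a convergent subsequence;*

*(iii) $F^r$ converges pointwise on $\Theta$ to $\kappa_0e^{-I}$.*

**Theorem 5.2.** *Under Assumption 2.1:*

*(i) Along every sequence $r\to0$, an asymptotically Bayes family has a subsequence that converges to a minimizer of $J+\Phi$.*

*(ii) Every minimizer of $J+\Phi$ is the limit of an asymptotically Bayes family.*

*(iii) MAP paths exist, and they are exactly the minimizers of $I+\Phi$.*

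*Proof.* Put $F^r_\Phi(\gamma)=e^{\lambda/r^2}\int_{B(\gamma,r)}e^{-\Phi}dP$. If $\gamma^r\to\gamma$, continuity of $\Phi$ at $\gamma$ gives
$$F^r_\Phi(\gamma^r)=(e^{-\Phi(\gamma)}+o(1))F^r(\gamma^r).$$
So $F^r_\Phi$ hypo-converges to $\kappa e^{-J-\Phi}$ and converges pointwise to $\kappa_0e^{-I-\Phi}$. Both limits are positive at the constant path $e$.

Since $F^r_\Phi\le CF^r$, Proposition 3.1 applies and gives (i) and (ii). The pointwise limit identifies the MAP paths. They exist because $I+\Phi$ has compact sublevel sets. ∎

In the terminology of [7], the minimizers of $J+\Phi$ are the generalized modes of the posterior. Whether they are the MAP paths for all likelihoods depends only on $Q$.

**Theorem 5.3.** *Exactly one of the following holds.*

*(a) $q=Q$ on $V_1$. Then, for every $\Phi$ satisfying Assumption 2.1, the limit points of asymptotically Bayes families are exactly the MAP paths.*

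*(b) $q\ne Q$ on $V_1$. Then consider the observation $Y=\bar W_1+Z$, with $Z$ an independent standard normal vector in $V_1$. For almost every $Y$, all asymptotically Bayes families converge to one path, which differs from the unique MAP path.*

*Proof.* Part (a) follows from Theorem 5.2. In (b), the unique minimizers of $I+\Phi$ and $J+\Phi$ are lines $t\mapsto\exp(tv)$. The velocity minimizes $Q(v)+|v-Y|^2$ in the first case and $q(v)+|v-Y|^2$ in the second. Both minimizers are linear in $Y$.

Each of these linear maps determines its form. For example, $Y\cdot v(Y)=\sup_v\{2v\cdot Y-Q(v)-|v|^2\}$, which determines $Q$ on $V_1$ by duality. So the two maps agree only on a proper subspace, which has probability zero. ∎

When $Q$ is finite, condition (a) says that $V_1$ is $Q$-orthogonal to $V_2\oplus\dots\oplus V_n$. In step two a symmetry forces this.

**Corollary 5.4.** *If $G$ has step at most two, then $Q$ is finite. If in addition $d$ is invariant under the automorphism that acts as $-1$ on $V_1$ and $+1$ on $V_2$, then (a) holds. This includes $d=d_c$.*

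*Proof.* In step at most two, $\xi^R$ is a combination of the $X_i$ and the $X_iX_j$ with polynomial coefficients. For $u\in C_c^\infty(D)$, integration by parts therefore gives
$$\Big|\int u^2\xi^Rf\Big|=2\Big|\int u\,\xi^R(fu)\Big|\le C\|u\|_{H^1_0}\|fu\|_{H^1_0}.$$
Normalize $f$ so that $\int\rho f=0$, let $u\to\psi$, and use (3). This gives $|\Lambda_f(\xi)|\le C\mathcal D(f)^{1/2}$, so $Q(\xi)<\infty$.

Under the additional hypothesis the automorphism preserves $L$ and $D$, and hence $Q$. For $v\in V_1$ and $\zeta\in V_2$ we get $Q(v+\zeta)=Q(-v+\zeta)=Q(v-\zeta)$. Convexity gives $Q(v)\le Q(v+\zeta)$, so $q(v)=Q(v)$. ∎

The corresponding automorphism in step three acts as $-1$ on both $V_1$ and $V_3$. It therefore does not prevent the coupling found in Section 4.

## References

1. B. Ayanbayev, I. Klebanov, H. C. Lie and T. J. Sullivan. Γ-convergence of Onsager–Machlup functionals I. *Inverse Problems* 38, 2022.
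2. R. Bassett and J. Deride. Maximum a posteriori estimators as a limit of Bayes estimators. arXiv:1611.05917.
3. J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84, 2000.
4. P. Buser and H. Karcher. *Gromov's almost flat manifolds*. Astérisque 81, 1981.
5. M. Carfagnini and M. Gordina. On the Onsager–Machlup functional for the Brownian motion on the Heisenberg group. arXiv:1908.09182.
6. M. Carfagnini and M. Gordina. Dirichlet sub-Laplacians on homogeneous Carnot groups: spectral properties, asymptotics, and heat content. *Int. Math. Res. Not.*, 2024.
7. C. Clason, T. Helin, R. Kretschmann and P. Piiroinen. Generalized modes in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 7, 2019.
8. M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems* 29, 2013.
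9. E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109, 1987.
10. D. A. Dutra, B. O. S. Teixeira and L. A. Aguirre. Maximum a posteriori state path estimation: discretization limits and their interpretation. arXiv:1403.5194.
11. T. Fujita and S. Kotani. The Onsager–Machlup function for diffusion processes. *J. Math. Kyoto Univ.* 22, 1982.
12. F. Guerra and L. M. Morato. Quantization of dynamical systems and stochastic control theory. *Phys. Rev. D* 27, 1983.
13. T. Helin and M. Burger. Maximum a posteriori probability estimates in infinite-dimensional Bayesian inverse problems. *Inverse Problems* 31, 2015.
14. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
15. I. Klebanov, H. Lambley and T. J. Sullivan. Classification of small-ball modes and maximum a posteriori estimators in metric spaces. arXiv:2306.16278.
16. I. Klebanov and P. Wacker. Maximum a posteriori estimators in $\ell^p$ are well-defined for diagonal Gaussian priors. *Inverse Problems* 39, 2023.
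17. R. Kretschmann. Are minimizers of the Onsager–Machlup functional strong posterior modes? arXiv:2212.04275.
18. H. Lambley. Strong maximum a posteriori estimation in Banach spaces with Gaussian priors. arXiv:2304.13622.
19. P. Pansu. Croissance des boules et des géodésiques fermées dans les nilvariétés. *Ergodic Theory Dynam. Systems* 3, 1983.
20. R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.
21. G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152, 1998.
22. Y. Takahashi and S. Watanabe. The probability functionals (Onsager–Machlup functions) of diffusion processes. *Lecture Notes in Math.* 851, 1981.
23. W. Wu, Y. Chao and J. Duan. Onsager–Machlup theory and transition pathways for degenerate stochastic systems with multiplicative noise. arXiv:2611.11270.
24. O. Zeitouni and A. Dembo. A maximum a posteriori estimator for trajectories of diffusion processes. *Stochastics* 20, 1987.
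25. Tube geometry and Onsager–Machlup functionals for degenerate diffusions with multiplicative noise. arXiv:2612.38833.

## Appendix A Proof of Theorem 5.1

By scaling, $P(B(\gamma,r))$ is the probability that $W_\tau\in h_\tau D$ for all $\tau\le T$, where
$$T=r^{-2},\qquad h_\tau=\delta_{1/r}\gamma_{r^2\tau}.\tag{10}$$
We therefore study long tubes of radius one about an arbitrary continuous centre $h$.

### A.1 Tube operators

Start Brownian motion at time $s$ with density $u_s$, and kill it when $W_\tau\notin h_\tau D$. Denote its density at time $t$ by $u_t=U_{s,t}u_s$. These operators on $L^2(G)$ preserve positivity, so their norms may be computed on nonnegative functions. Put
$$N_{s,t}=e^{\lambda(t-s)}\|U_{s,t}\|,\qquad\psi_g=\psi(g^{-1}\,\cdot).$$

To avoid any regularity assumption on $h$, we approximate by *step tubes*. Given $\epsilon>0$, choose a partition with $d(h_\tau,h_{t_i})\le\epsilon$ on $[t_i,t_{i+1}]$. On that interval, require $d(W_\tau,h_{t_i})<1-\epsilon$. This event is contained in the tube event, and the indicators converge as $\epsilon\to0$. So the densities converge in $L^2$.

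In a step tube, $u_\tau$ follows the Dirichlet heat flow of a fixed ball between partition times, and there it belongs to $H^1_0(h_\tau D)$. At partition times it is multiplied by an indicator. We prove the upper bounds below for step tubes and then pass to the limit. The approximation also shows that $U_{s,t}^*$ is the tube operator of the time-reversed centre.

Since $\frac d{d\tau}\|u_\tau\|^2=-2\mathcal E(u_\tau)$ between partition times, the spectral gap gives
$$e^{2\lambda t}\|u_t\|^2+2\sigma\int_s^te^{2\lambda\tau}\big\|u_\tau-\langle u_\tau,\psi_{h_\tau}\rangle\psi_{h_\tau}\big\|^2d\tau\le e^{2\lambda s}\|u_s\|^2.\tag{11}$$
In particular $N_{s,t}\le1$. By the Markov property, $N_{s,t}\le N_{s,\tau}N_{\tau,t}$.

The first lemma uses Davies' exponential weights [9].

**Lemma A.1.** *(a) There is a constant $C$ such that, for every continuous $h$,*
$$\log N_{s,t}\le-\frac{(d_c(h_s,h_t)-C)_+^2}{2(t-s)}.$$
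*(b) If $h$ is horizontal with square-integrable velocity $\xi_\tau$, $f$ is smooth and $0<r\le1$, then*
$$\log N_{s,t}\le-r\Lambda_f(\bar h_t-\bar h_s)+\tfrac12r^2(t-s)\mathcal D(f)+C_f\Big(r+\int_s^t(r^2|\xi_\tau|^2+r^4)\,d\tau\Big).$$

*Proof.* For a weight $\varphi(\tau,x)$, put $\omega=\partial_\tau\varphi+\frac12|\nabla\varphi|^2$ and $v=e^\varphi u/\|e^\varphi u\|$. By (2),
$$\frac d{d\tau}\log\|e^\varphi u\|=-\mathcal E(v)+\int\omega v^2.$$
The weighted norm can only decrease at partition times.

For (a), take $\varphi=\theta\,d_c(h_s,\cdot)$ with $\theta\ge0$. Then $|\nabla\varphi|\le\theta$ almost everywhere, so the derivative is at most $-\lambda+\theta^2/2$. Comparing the weights on $h_sD$ and $h_tD$ gives
$$\log N_{s,t}\le\tfrac12\theta^2(t-s)-\theta(d_c(h_s,h_t)-C).$$
Now optimize over $\theta$.

For (b), note that $\int\omega(v^2-\psi_{h_\tau}^2)\le2\sup_{h_\tau D}|\omega|\,\|v-\psi_{h_\tau}\|$. By (1), the derivative is therefore at most
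$$-\lambda+\int\omega\psi_{h_\tau}^2+\frac2\sigma\sup_{h_\tau D}|\omega|^2.$$
Take $\varphi=rf(h_\tau^{-1}x)$. Then $\omega$ is $-r\xi_\tau^Rf+\frac12r^2|\nabla f|^2$ evaluated at $h_\tau^{-1}x$, and $|\varphi|\le C_fr$ in the tube. Integrate in $\tau$. ∎

### A.2 The sharp bound for arbitrary centres

The weight in Lemma A.1(b) is attached to $h$, so it cannot be differentiated when $h$ is rough. The next lemma attaches it to the solution instead.

**Lemma A.2.** *Let $p\in V_1$ and $\epsilon>0$. There are $r_0,C>0$ such that, for all $r\le r_0$, all continuous $h$ and all $s<t$,*
$$\log N_{s,t}\le-r\,p\cdot(\bar h_t-\bar h_s)+\tfrac12r^2(t-s)\big(q^*(p)+\epsilon\big)+Cr.$$

*Proof.* By (5), choose $f$ with $\Lambda_f(\xi)=p\cdot\bar\xi$ for all $\xi$, and $\mathcal D(f)<q^*(p)+\epsilon$. Then $f_0(x)=f(x)-p\cdot\bar x$ satisfies $\Lambda_{f_0}=0$.

*A functional on measures.* A compactly supported probability measure $\mu$ has a unique centre of mass $\mathbf c_0(\mu)$ in the sense of [4], defined by
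$$\int\log(\mathbf c_0^{-1}x)\,\mu(dx)=0.$$
Indeed, by the Baker–Campbell–Hausdorff formula, the $j$th layer of this equation expresses the $j$th layer of $\log\mathbf c_0$ in terms of its lower layers. Thus $\mathbf c_0(\mu)$ is a polynomial in finitely many moments of $\mu$. By uniqueness it commutes with left translations.

Put $\mathbf c(\mu)=\mathbf c_0(\mu)\mathbf c_0(\rho)^{-1}$, so that $\mathbf c(\rho)=e$, and define
$$\Psi(\mu)=\int\big(p\cdot\bar x+f_0(\mathbf c(\mu)^{-1}x)\big)\,\mu(dx).$$
Left translation of $\mu$ by $g$ adds $p\cdot\bar g$ to $\Psi$.

The first variation of $\Psi$ at $\mu$ is a smooth function $f_\mu$, which we normalize by $\int f_\mu\,d\mu=0$. It equals $p\cdot\bar x+f_0(\mathbf c(\mu)^{-1}x)$ plus a polynomial of bounded degree, which accounts for the variation of $\mathbf c$ and the normalization.

For $\mu$ supported in $\bar D$, the functions $f_\mu$ are bounded in $C^1(\bar D)$ and depend continuously on $\mu$ in total variation. At $\mu=\rho$ the variation of $\mathbf c$ contributes nothing, because $\Lambda_{f_0}=0$. Hence $\nabla f_\rho=\nabla f$.

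Translating, we obtain the following, uniformly in $g$. If $\mu$ is supported in $g\bar D$, then
$$|\Psi(\mu)-p\cdot\bar g|\le C,\qquad|f_\mu|+|\nabla f_\mu|\le C\ \text{ on }g\bar D.\tag{12}$$
If moreover $\mu=v^2dx$ and $\|v-\psi_g\|\to0$, then
$$\int|\nabla f_\mu|^2v^2\to\mathcal D(f).\tag{13}$$

*The Lyapunov functional.* Consider a nonnegative solution in a step tube. We may assume that $u_s$ is supported in $h_sD$ and that $u_t\ne0$. Put
$$v=\frac{u_\tau}{\|u_\tau\|},\qquad\mu_\tau=v^2dx,\qquad\mathcal L(\tau)=\log\|u_\tau\|+r\Psi(\mu_\tau).$$

Suppose that at a partition time a fraction $\vartheta$ of $\mu_\tau$ is removed. The first term of $\mathcal L$ changes by $\frac12\log(1-\vartheta)\le-\vartheta/2$. By (12), the second changes by at most $Cr\vartheta$. So for small $r$, $\mathcal L$ does not increase at these times.

Between partition times put $\chi=(1+2rf_{\mu_\tau})^{1/2}$. Then $\chi=1+O(r)$ on $h_\tau D$, and $\|\chi v\|=1$. The heat equation, followed by (2) and (1), gives
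$$\begin{aligned}\mathcal L'(\tau)&=-\mathcal E(v)-2r\,\mathcal E(v,f_{\mu_\tau}v)=-\mathcal E(v,\chi^2v)\\&\le-\lambda-\frac\sigma2\|\chi v-\psi_{h_\tau}\|^2+\frac{r^2}2\int\chi^{-2}|\nabla f_{\mu_\tau}|^2v^2.\end{aligned}$$

By (13), there is $\eta>0$ such that the last integral is at most $q^*(p)+\epsilon$ whenever $\|\chi v-\psi_{h_\tau}\|\le\eta$ and $r$ is small. If instead $\|\chi v-\psi_{h_\tau}\|>\eta$, the last two terms sum to at most $-\sigma\eta^2/2+Cr^2$, which is negative for small $r$. In both cases
$$\mathcal L'(\tau)\le-\lambda+\tfrac12r^2(q^*(p)+\epsilon).$$
Integrate, and apply (12) at times $s$ and $t$. ∎

### A.3 The lower bound

Let $\bar U_{s,t}$ be the operator of the closed tube $d(W_\tau,h_\tau)\le1$. Comparing with slightly wider open tubes and rescaling shows that $\|\bar U_{s,t}\|\le e^{-\lambda(t-s)}$. The next argument is a version of the Guerra–Morato variational principle [12].

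**Lemma A.3.** *If $h$ is absolutely continuous with velocity $\xi_\tau\in\mathfrak g$, not necessarily horizontal, then*
$$\langle\psi_{h_t},\bar U_{s,t}\psi_{h_s}\rangle\ge\exp\Big(-\lambda(t-s)-\frac12\int_s^tQ(\xi_\tau)\,d\tau\Big).$$

*Proof.* We first show that, if $Q(\xi)<\infty$, the field $b$ in (4) satisfies
$$\int\psi\,b\cdot\nabla\psi=0.\tag{14}$$
Let $\rho_\theta$ and $j_\theta$ be the left translates of $\rho$ and $\rho b$ by $\exp(\theta\xi)$. By (4), $\partial_\theta\rho_\theta+\sum_iX_ij_\theta^i=0$ in distributions. Mollify by averaging over left translations, which commutes with the $X_i$, and denote the results by $\tilde\rho,\tilde j$.

Fix $\eta>0$, and choose $\phi$ with $\phi(0)=0$ and $\phi''(u)=1/(u+\eta)$. Then
$$\int\phi(\tilde\rho_1)-\int\phi(\tilde\rho_0)=\int_0^1\!\!\int\frac{\nabla\tilde\rho_\theta\cdot\tilde j_\theta}{\tilde\rho_\theta+\eta}\,d\theta.$$
Since $\psi$ is bounded, $\nabla\rho$ and $\rho b$ lie in $L^2$, so we may remove the mollification. The left side tends to zero by translation invariance. Hence $\int\psi\,b\cdot\nabla\psi\;\rho/(\rho+\eta)=0$. Letting $\eta\to0$ gives (14).

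Now assume $\int Q(\xi_\tau)\,d\tau<\infty$. Take a partition as in A.1, but use the outer balls of radius $1+2\epsilon$ about the points $h_{t_i}$. For a bounded continuous function $g>0$, let $v(\tau,x)$ be the expectation of $g(W_t)$ on the event of survival in this step tube during $[\tau,t]$, given $W_\tau=x$.

The function $v$ is continuous and positive near the compact set $\{(\tau,x):x\in h_\tau\bar D\}$. Between partition times it is smooth there and solves $\partial_\tau v+Lv=0$. Put $f_\tau(x)=\log v(\tau,h_\tau x)$, and let $b$ be the field (4) for $\xi_\tau$. For almost every $\tau$,
$$\begin{aligned}\frac d{d\tau}\int\rho f_\tau&=\int\rho\big(\xi_\tau^Rf_\tau-Lf_\tau-\tfrac12|\nabla f_\tau|^2\big)\\&=\int\Big((\psi b+\nabla\psi)\cdot\psi\nabla f_\tau-\tfrac12|\psi\nabla f_\tau|^2\Big)\\&\le\tfrac12\int|\psi b+\nabla\psi|^2=\tfrac12Q(\xi_\tau)+\lambda,\end{aligned}$$
where the last equality uses (14).

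Jensen's inequality gives $\log\langle\psi_{h_s},v(s,\cdot)\rangle\ge\int\rho f_s-\int\rho\log\psi$. Integrate the differential inequality and let $\epsilon\to0$. This yields
$$\log\langle g,\bar U_{s,t}\psi_{h_s}\rangle\ge\int\psi_{h_t}^2\log g-\int\rho\log\psi-\lambda(t-s)-\frac12\int_s^tQ(\xi_\tau)\,d\tau.$$
Finally, let $g\ge\eta$ converge boundedly and almost everywhere to $\psi_{h_t}+\eta$, and then let $\eta\to0$. ∎

### A.4 The two ends

Let $u^h_k$ be the density at time $k$ of Brownian motion started at $e$ and killed outside the tube. Define
$$\alpha_k=\sup_he^{\lambda k}\|u_k^h\|,\qquad\beta_k=\sup_he^{\lambda k}\|U_{0,k}\mathbf 1_{h_0D}\|,$$
with suprema over continuous centres. Both are finite for $k>0$, the first because the heat kernel is bounded. Both are nonincreasing in $k$, by (11). Call their limits $\alpha$ and $\beta$. The constant centre shows that $\alpha\ge\psi(e)$ and $\beta\ge\int\psi$. We set $\kappa=\alpha\beta$.

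**Lemma A.4.** *For each $\epsilon>0$ there are $k>0$ and a continuous $h$ with $\|e^{\lambda k}u_k^h-\alpha\psi_{h_k}\|\le\epsilon$. The same holds with $U_{0,k}\mathbf 1_{h_0D}$ and $\beta$ in place of $u_k^h$ and $\alpha$.*

*Proof.* For small $\eta>0$, choose $l$ with $\alpha_l\le\alpha+\eta$. Then choose $h$ with $e^{\lambda(l+1)}\|u_{l+1}^h\|\ge\alpha-\eta$. By (11), $e^{\lambda k}\|u_k^h\|$ is within $\eta$ of $\alpha$ for all $k\in[l,l+1]$.

Also by (11), for some such $k$ the part of $e^{\lambda k}u_k^h$ orthogonal to $\psi_{h_k}$ has squared norm at most $2\alpha\eta/\sigma$. Since $u_k^h\ge0$, this proves the first claim. The second is proved in the same way. ∎

### A.5 Conclusion of the proof

Use the scaling (10). Fix $k>0$, and let $v(x)$ be the probability of surviving during $[T-k,T]$ when started from $x$. Then
$$P(B(\gamma,r))=\langle v,U_{k,T-k}u_k^h\rangle.$$
Time reversal gives $e^{\lambda k}\|v\|\le\beta_k$. Hence
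$$F^r(\gamma)\le e^{\lambda k}\|u_k^h\|\cdot N_{k,T-k}\cdot e^{\lambda k}\|v\|\le\alpha_k\beta_kN_{k,T-k}.\tag{15}$$

**Upper bound in (i).** Let $\gamma^r\to\gamma$. If $\gamma_0\ne e$, then $F^r(\gamma^r)=0$ for small $r$. Otherwise fix $0<t_0<\dots<t_l<1$, and write $\Delta_i$ for increments over $[t_{i-1},t_i]$.

Split $N_{k,T-k}$ at the times $t_i/r^2$, and bound the two outer factors by one. Apply Lemma A.1(a) to the others, let $r\to0$, and then let $k\to\infty$. This gives
$$\limsup F^r(\gamma^r)\le\kappa\exp\Big(-\sum_i\frac{d_c(\gamma_{t_{i-1}},\gamma_{t_i})^2}{2\Delta_it}\Big).$$
These sums are bounded over all partitions only if $\gamma$ has finite energy for $d_c$, that is, only if $\gamma\in H$. So the limit is zero off $H$.

For $\gamma\in H$, use Lemma A.2 instead, with a vector $p_i$ on each interval:
$$\limsup F^r(\gamma^r)\le\kappa\exp\Big(-\sum_i\big(p_i\cdot\Delta_i\bar\gamma-\tfrac12(q^*(p_i)+\epsilon)\Delta_it\big)\Big).$$
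Let $\epsilon\to0$ and optimize over the $p_i$. By (5), the sum becomes $\frac12\sum_iq(\Delta_i\bar\gamma/\Delta_it)\,\Delta_it$. Now refine the partition so that it exhausts $(0,1)$. By Fatou's lemma and lower semi-continuity of $q$, the lower limit of these sums is at least $J(\gamma)$.

**Lower bound in (i).** Let $J(\gamma)<\infty$. Let $\xi(t)$ be the minimizer in the definition of $q(\dot{\bar\gamma}_t)$. It is linear in $\dot{\bar\gamma}_t$, and hence square integrable. Given $\epsilon>0$, build a continuous centre $h$ on $[0,T]$ from three pieces.

- On $[0,k]$, use the first centre from Lemma A.4.
- On $[k,T-k']$, continue with velocity $r\xi(r^2\tau)$.
- On $[T-k',T]$, use the second centre from Lemma A.4, of duration $k'$, reversed in time and translated on the left to make $h$ continuous.

The normalized density at time $k$ is within $\epsilon$ of $\alpha\psi_{h_k}$. The normalized survival function at time $T-k'$ is within $\epsilon$ of $\beta\psi_{h_{T-k'}}$. On the middle piece, $\frac12\int Q(r\xi(r^2\tau))\,d\tau\le J(\gamma)$. By Lemma A.3 and the bound on $\|\bar U\|$, the closed tube about $h$ has probability at least
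$$e^{-\lambda T}\big(\kappa e^{-J(\gamma)}-C\epsilon\big).$$

The path $\tilde\gamma^r_t=\delta_rh_{t/r^2}$ starts within $O(r)$ of $e$ and moves by $O(r)$ on the two end pieces. On the middle piece its velocity is
$$\xi_1(t)+r\xi_2(t)+\dots+r^{n-1}\xi_n(t),$$
where $\xi_j$ is the $V_j$-component of $\xi$. This converges in $L^2$ to $\dot{\bar\gamma}$. So $\tilde\gamma^r\to\gamma$ uniformly.

To return to open balls, put $\tilde r=r-r^4$ and $\gamma^r=\tilde\gamma^{\tilde r}$. The closed ball of radius $\tilde r$ lies in the open ball of radius $r$, and $\tilde r^{-2}-r^{-2}\to0$. Thus $\liminf F^r(\gamma^r)\ge\kappa e^{-J(\gamma)}-C\epsilon$. Letting $\epsilon$ tend to zero slowly enough with $r$ completes the proof of (i).

**Proof of (ii).** Suppose $F^r(\gamma^r)\ge c>0$, and take $k=1$ in (15). Each of the three factors is bounded above, so each is also bounded below.

Let $\pi_A$ be the probability that Brownian motion moves a distance greater than $A$ within unit time. If $h$ moves farther than $A+2$ from $h_0$ during $[0,1]$, then $\|u_1^h\|^2\le C\pi_A$. If it moves farther than $A+2$ from $h_{T-1}$ during $[T-1,T]$, then $\|v\|\le C\pi_A$. Since $\pi_A\to0$ as $A\to\infty$, the oscillation of $h$ on both end intervals is bounded.

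On $[1,T-1]$, every $N_{s,t}$ is bounded below, and Lemma A.1(a) applies. Undoing the scaling, we obtain
$$d(e,\gamma^r_0)<r,\qquad d(\gamma_s^r,\gamma_t^r)\le C\sqrt{t-s}+Cr\quad(0\le s<t\le1).$$
The Arzelà–Ascoli theorem gives a convergent subsequence.

**Proof of (iii).** Off $H$ the limit is zero by (i). Let $\gamma\in H$. By the Cauchy–Schwarz inequality, $d(\gamma_s,\gamma_t)=o(\sqrt{t-s})$ uniformly as $t-s\to0$. So for fixed $k$, the oscillation of $h$ on $[0,k]$ and on $[T-k,T]$ tends to zero.

Sandwich these two pieces between constant tubes of radii $1\pm\epsilon$ and rescale. This shows that $u_k^h$ and $v(h_{T-k}\,\cdot)$ converge in $L^2$ to the corresponding functions for the constant tube $D$. After multiplication by $e^{\lambda k}$, those functions tend to $\psi(e)\psi$ and $(\int\psi)\psi$ as $k\to\infty$.

For the upper bound, use the first inequality in (15). On each interval of a partition apply Lemma A.1(b), with a function $f_i$. The error terms are $O(r)$, so
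$$\limsup F^r(\gamma)\le\kappa_0\exp\Big(-\sum_i\big(\Lambda_{f_i}(\Delta_i\bar\gamma)-\tfrac12\mathcal D(f_i)\Delta_it\big)\Big).$$
Optimizing over the $f_i$ and refining the partition gives $\limsup F^r(\gamma)\le\kappa_0e^{-I(\gamma)}$.

For the lower bound, apply Lemma A.3 to $h$ on $[k,T-k]$, and use the same limits at the two ends. Pass from closed to open balls as in the proof of (i). This gives $\liminf F^r(\gamma)\ge\kappa_0e^{-I(\gamma)}$. ∎
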